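# Drift and Escape of the LMS Estimator with Regressors of Finite Noise Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equation error identification the regressor contains past values of the noise. We determine what such dependence can cost the LMS estimator when excitation is not guaranteed. The noise is i.i.d. with mean zero and variance $\sigma^2$, and the gain satisfies $0<\mu\le1$. The regressors lie in the unit ball of $\mathbb R^d$, $d\ge2$, and each depends on the noise only through its last $m$ samples. The largest possible growth rate of the mean square parameter error is then exactly
$$\Gamma=\frac{m\mu^3\sigma^2}{2+(m-1)\mu}.$$
For fixed $m\ge1$, the least mean time for the error to pass from zero to size $M$ is asymptotic to $M^2/\Gamma$ as $M\to\infty$. For fixed $M$ and $\mu\to0$, it is asymptotic to $2M^2/(m\sigma^2\mu^3)$ if and only if the noise tail is $o(x^{-3})$. Memory one can make every moment of the error diverge, even for stationary ergodic regressors with covariance $I/d$. We also exhibit stable first order plants in open loop, with bounded white noise and a decaying deterministic input, for which small gain LMS diverges almost surely.

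**Keywords.** Stochastic adaptive estimation, parameter drift, escape times, lower bounds.

## INTRODUCTION

Bitmead, Anderson and Guo [1] gave two kinds of guarantee for the LMS algorithm in noise. For stationary ergodic regressors independent of the noise, the error variance is of order $\mu\sigma^2$. They call this bounded-input-moment/bounded-output-moment (BIMBOM) stability. For arbitrary causal regressors, the mean escape time from a ball is at least of order $\mu^{-3/2}$, and at least of order $\mu^{-2}$ under persistency of excitation. They expected the broad conclusions of the moment analysis to survive without independence.

Many applications fall between these two settings. A stable plant, in open loop or under a fixed controller, passes noise into the regressor but soon forgets it. Is a short memory as harmless as no memory? If it is not, how fast can the estimate move? And, to take up a question raised in [1], is escape caused by one large noise sample or by many small ones?

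Later work does not, to our knowledge, settle these questions. Moment bounds for dependent data have been obtained under excitation and mixing conditions [2]. Under such conditions dependence produces a bias, generally of order $\mu$ [3], which also appears in linear system identification [4]. Without excitation, drift and bursting are known to result from suitable bounded disturbances or from biased arithmetic [5,6,7]. Here the noise is white, the model is correct and the arithmetic is exact. The drift comes from the algorithm's own bias, which acts as a disturbance on a weakly excited parameter.

In Section 1 we find the exact worst growth rate of the error variance for regressors of finite memory, and give two further examples of divergence. In Section 2 we find the corresponding escape times. For bounded noise their order is $\mu^{-3}$ with finite memory, and $\mu^{-3}/\log(1/\mu)$ with exponentially fading memory. On these classes the guarantee $\mu^{-3/2}$ of [1] can be improved to these orders and no further.

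## 1. MOMENT GROWTH OF THE LMS ALGORITHM

For measurements $z_k=\theta_*'X_k+n_k$, the LMS parameter error obeys
$$\theta_{k+1}=\theta_k+\mu X_k(n_k-X_k'\theta_k). \tag{1.1}$$
Unless otherwise stated, $\theta_0=0$, $0<\mu\le1$ and $d=\dim X_k\ge2$.

**Assumption 1:** $\{n_k,\ k\in\mathbb Z\}$ is i.i.d., with $En_k=0$ and $0<En_k^2=\sigma^2<\infty$.

**Definition:** The regressors have *memory $m$*, written $X\in\mathcal R_m$, if $\|X_k\|\le1$ and there is a $\sigma$-field $G$, independent of the noise, such that each $X_k$ is measurable with respect to $G\vee\sigma(n_{k-m},\dots,n_{k-1})$.

Thus $G$ carries the external inputs. Neither stationarity nor excitation is required. Put $F_k=G\vee\sigma(n_j,\ j\le k)$, and write
$$\Phi(k,j)=(I-\mu X_{k-1}X_{k-1}')\cdots(I-\mu X_jX_j'),\qquad \Phi(k,k)=I,$$
so that $\|\Phi(k,j)\|\le1$. We use the constants
$$\lambda=\frac{m\mu}{2+(m-1)\mu},\qquad \Gamma=\lambda\mu^2\sigma^2,\qquad V=\frac{\mu\sigma^2(1+m\mu)^2}{2-\mu}.$$

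We shall need the standard energy inequality underlying the $H^\infty$ theory of LMS [8]. If $D_{k+1}=D_k+\mu X_k(p_k-X_k'D_k)$ and $\mu\|X_k\|^2\le1$, then
$$\|D_{k+1}\|^2\le\|D_k\|^2+\frac{\mu p_k^2}{2-\mu\|X_k\|^2}. \tag{1.2}$$
Indeed, with $t=p_k-X_k'D_k$ the increment is $2\mu tp_k-\mu(2-\mu\|X_k\|^2)t^2$, and we maximize over $t$.

### An upper bound on the growth

The solution of (1.1) is $\theta_k=\mu\sum_{j<k}\Phi(k,j+1)X_jn_j$. The first $m$ factors applied to $X_jn_j$ may depend on $n_j$. Deleting them gives the auxiliary process
$$\chi_k=\mu\sum_{j=0}^{k-1}\Phi\big(k,(j+m+1)\wedge k\big)X_jn_j .$$

**Lemma 1.1:** Let $X\in\mathcal R_m$. Fix $k$ and a deterministic unit vector $w$, and put $f_j=w'\Phi(k,(j+m+1)\wedge k)X_j$, so that $w'\chi_k=\mu\sum_{j<k}f_jn_j$. Then
$$|f_j|\le1,\qquad \mu^2\sigma^2\sum_{j<k}f_j^2\le V. \tag{1.3}$$
If $j_1>j_2>\cdots$ lists one residue class modulo $m+1$, there is a filtration $\{H_s\}$ such that $f_{j_s}$ is $H_s$-measurable, while $n_{j_s}$ is independent of $H_s$ and is $H_{s+1}$-measurable. Consequently
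$$E\|\chi_k\|^2\le d(m+1)V. \tag{1.4}$$

**Proof:** Put $w_j=\Phi(k,j)'w$ and $\alpha_j=X_j'w_{j+1}$, with $\alpha_j=0$ for $j\ge k$. Then $w_{j+1}-w_j=\mu\alpha_jX_j$ and
$$\|w_{j+1}\|^2-\|w_j\|^2=\mu(2-\mu\|X_j\|^2)\alpha_j^2 .$$
Hence $\sum\alpha_j^2\le1/(\mu(2-\mu))$. Since $f_j=X_j'w_{(j+m+1)\wedge k}$, we have $|f_j|\le1$ and
$$|f_j|\le|\alpha_j|+\mu\sum_{i=1}^m|\alpha_{j+i}|.$$
Minkowski's inequality gives (1.3).

The coefficient $f_j$ depends only on $G$ and on those $n_i$ with $i\ge j-m$, $i\ne j$. So we may take $H_s=G\vee\sigma(n_i:\ i\ge j_s-m,\ i\ne j_s)$. Terms in the same residue class are therefore orthogonal. The Cauchy–Schwarz inequality over the $m+1$ classes gives $E(w'\chi_k)^2\le(m+1)V$, and summing over a basis gives (1.4). □

The telescoping step is that of [1, Lemma A.1]. Reversed order and gaps between samples are also used in [4], there to design a different algorithm.

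Next we subtract a suitable fraction of $\chi_k$ from the error.

**Lemma 1.2:** Let $X\in\mathcal R_m$ and $\eta_k=\theta_k-(1-\lambda)\chi_k$. If $\nu$ is a bounded random time with $\{\nu>k\}\in F_{k-1}$ for all $k$, then
$$E\|\eta_\nu\|^2\le\Gamma\,E\nu. \tag{1.5}$$

**Proof:** Put $S_k=\sum_{j=(k-m)\vee0}^{k-1}X_jn_j$. In passing from $\chi_k$ to $\chi_{k+1}$, the factor $I-\mu X_kX_k'$ acts only on $\chi_k-\mu S_k$. Thus
$$\chi_{k+1}=\chi_k+\mu X_k(n_k+\mu X_k'S_k-X_k'\chi_k),$$
and so
$$\eta_{k+1}=\eta_k+\mu X_k\big[-(1-\lambda)\mu X_k'S_k-X_k'\eta_k\big]+\lambda\mu X_kn_k .$$
Everything on the right except $n_k$ is $F_{k-1}$-measurable. By (1.2),
$$E\big[\|\eta_{k+1}\|^2\mid F_{k-1}\big]\le\|\eta_k\|^2+\frac{(1-\lambda)^2\mu^3}{2-\mu}\|S_k\|^2+\lambda^2\mu^2\sigma^2. \tag{1.6}$$
By orthogonality of martingale differences,
$$E\sum_{k<\nu}\|S_k\|^2\le\sum_{k\ge0}E\Big\|\sum_{j=(k-m)\vee0}^{k-1}1_{\{j<\nu\}}X_jn_j\Big\|^2\le m\sigma^2E\nu .$$
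Sum (1.6) over $k<\nu$. Since $m\mu/(2-\mu)=\lambda/(1-\lambda)$, the resulting coefficient of $E\nu$ is $\mu^2\sigma^2[\lambda(1-\lambda)+\lambda^2]=\Gamma$. □

### An extremal regressor

The construction excites one coordinate strongly and uses its fluctuations to push a second coordinate outwards. It is related to the observation in [9] that updates orthogonal to a parameter vector increase its length. A regressor of finite memory cannot keep itself orthogonal to the error, and we need the best approximation available to it.

Let $v_k$ be a fixed square integrable function of $(n_{k-1},\dots,n_{k-m})$ with mean zero. Let $\phi_k$ be the causal stationary solution of
$$\phi_{k+1}=\phi_k+\mu(n_k-e_k),\qquad e_k=\phi_k+v_k. \tag{1.7}$$
Suppose that $\gamma=-2\mu E[v_ke_k]$ is positive. For $r_0>0$ define
$$r_k=\sqrt{r_0^2+\gamma k},\quad s_k=\frac{v_k}{r_k},\quad c_k=\frac1{\sqrt{1+s_k^2}},\quad X_k=c_k(1,s_k)', \tag{1.8}$$
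padding with zeros if $d>2$. These are unit regressors in $\mathcal R_m$.

We compare $\theta_k$ with $\bar\theta_k=(\phi_k,\beta_k)'$, where
$$\beta_k=r_0+\mu\sum_{j=0}^{k-1}\frac{Y_j}{r_j},\qquad Y_j=v_j(n_j-e_j),\qquad \mu EY_j=\frac\gamma2 . \tag{1.9}$$
We have $\bar\theta_{k+1}-\bar\theta_k=\mu X_k(n_k-e_k)/c_k$ and $X_k'\bar\theta_k=c_k[e_k+s_k(\beta_k-r_k)]$. Hence $\bar\theta_k$ satisfies (1.1) with $n_k$ replaced by $n_k+p_k$, where
$$p_k=(c_k^{-1}-1)n_k-(c_k^{-1}-c_k)e_k+c_ks_k(\beta_k-r_k).$$
As $0\le c_k^{-1}-1\le c_k^{-1}-c_k=c_ks_k^2$, it follows that
$$|p_k|\le\min(|s_k|,s_k^2)\,(|n_k|+|e_k|)+|s_k|\,|\beta_k-r_k|, \tag{1.10}$$
and (1.2) gives
$$\|\theta_k-\bar\theta_k\|^2\le\phi_0^2+r_0^2+\mu\sum_{j<k}p_j^2. \tag{1.11}$$

We can now state the main result.

**Theorem 1.3:** Under Assumption 1, every $X\in\mathcal R_m$ satisfies, for all $k$,
$$\big(E\|\theta_k\|^2\big)^{1/2}\le\sqrt{\Gamma k}+\sqrt{d(m+1)V}. \tag{1.12}$$
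For every $m\ge1$, $d\ge2$ and $0<\mu\le1$ there is an $X\in\mathcal R_m$ for which
$$\lim_{k\to\infty}\frac{\|\theta_k\|^2}k=\lim_{k\to\infty}\frac{E\|\theta_k\|^2}k=\frac{m\mu^3\sigma^2}{2+(m-1)\mu}\quad\text{a.s.} \tag{1.13}$$

**Proof:** The bound (1.12) follows from (1.4) and (1.5). For the converse, use (1.8) with $r_0=1$ and
$$v_k=-g\sum_{i=1}^m[1+(m-i)\mu]\,n_{k-i},\qquad g=\frac{\mu}{2+(m-1)\mu}. \tag{1.14}$$
The coefficient of $n_{k-1}$ in $\phi_k$ is $\mu=g[2+(m-1)\mu]$. By induction from (1.7), for $1\le i\le m$ the coefficient of $n_{k-i}$ is $g[2+(m-i)\mu]$ in $\phi_k$, and is $g$ in $e_k$. Therefore
$$\gamma=2\mu g^2\sigma^2\sum_{i=1}^m[1+(m-i)\mu]=m\mu^2g\sigma^2=\Gamma .$$

The ergodic theorem for $Y_j$ and summation by parts in (1.9) give $\beta_k/r_k\to1$ a.s. The sequences $n_k,e_k,\phi_k$ are stationary and square integrable, so each is $o(\sqrt k)$ a.s. By (1.10), $|p_k|\le o(1)|v_k|$, whence $\sum_{j<k}p_j^2=o(k)$ a.s. Now (1.11) gives $\|\theta_k\|^2/k\to\Gamma$ a.s. Fatou's lemma and (1.12) give the limit of the expectations. □

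**Remark:** For $m=0$, (1.12) reads $E\|\theta_k\|^2\le d\mu\sigma^2/(2-\mu)$, in agreement with [1, Theorem 1.2]. For $m=1$ the variance can already grow at rate $\mu^3\sigma^2/2$. As $m\to\infty$ the rate tends to $\mu^2\sigma^2$, the whole of the power injected by the noise.

The other hypotheses of the BIMBOM theorem in [1] do not compensate for the loss of independence.

**Corollary 1.4:** Under Assumption 1, for every $d\ge2$ and $0<\mu\le1$ there is a stationary ergodic $X\in\mathcal R_1$, with $\|X_k\|=1$ and $E[X_kX_k']=I/d$, such that $E\|\theta_k\|^p\to\infty$ for every $p>0$.

**Proof:** Let $\pi_j$, $j\ge0$, be probabilities proportional to $1/((j+2)\log^2(j+2))$. Let $A_k$ be the stationary Markov chain which moves from $j$ to $j+1$ with probability $\pi_{j+1}/\pi_j$, and otherwise to $0$. Its marginal law is $\pi$. Draw an independent, uniformly distributed orthogonal matrix initially and at each visit to $0$, and let $U_k$ be the current one. All this is independent of the noise.

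Take the regressor (1.8), (1.14) with $m=1$, replace $r_k$ by $r_{A_k}$, and multiply by $U_k$. The result has second moment matrix $I/d$. It is stationary and ergodic, since $(A_k,U_k)$ is a stationary regenerative process and the noise is an independent i.i.d. sequence.

Let $\theta_j^*$ denote the error in (1.13). On $\{A_k=j\}$, $j\le k$, we have
$$\theta_k=\Phi(k,k-j)\theta_{k-j}+U_k\xi,$$
where $\xi$ is a function of the noise alone with the law of $\theta_j^*$. Changing the sign of the current orthogonal matrix preserves the joint law, fixes the first term and reverses the second. Since $\max_\pm\|x\pm y\|\ge\|y\|$,
$$E\|\theta_k\|^p\ge\tfrac12\sum_{j\le k}\pi_jE\|\theta_j^*\|^p .$$
Fatou's lemma gives $\liminf_j j^{-p/2}E\|\theta_j^*\|^p>0$, so the series diverges. □

### Drift in open loop

The regressor (1.8) was designed to do harm, but an ordinary linear plant can supply enough dependence. Consider
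$$y_k=ay_{k-1}+\ell+bu_k+n_k,\qquad u_k=(1+\mu k)^{-1/2},\qquad |a|<1, \tag{1.15}$$
with $y_{-1}$ deterministic and a known offset $\ell$. We estimate $(a,b)$ by LMS, taking $z_k=y_k-\ell$ and $X_k=(y_{k-1},u_k)'$.

**Theorem 1.5:** Let Assumption 1 hold with bounded noise, and put $\kappa=En_k^3$. Suppose that $\ell=0$ or $a=0$. For all sufficiently small $\mu$ and every initial estimate,
$$\frac{\hat b_k-b}{\sqrt{\mu k}}\to C\quad\text{a.s.},$$
where $C$ is a constant satisfying
$$C=\frac{2a^2(1+2a)^2\kappa\sigma^2}{3(1-a^2)(1-a^3)^2}\,\mu^2+O(\mu^{5/2})\qquad\text{if }\ell=0, \tag{1.16}$$
$$C=\frac{2\ell(\ell^2\sigma^2+\ell\kappa-\sigma^4)}{\ell^2+3\sigma^2}\,\mu\qquad\text{if }a=0. \tag{1.17}$$

The proof is in the Appendix.

**Remark:** Without an offset, the estimate diverges at all small gains whenever $\kappa\ne0$ and $a\ne0,-\frac12$. With $a=0$, symmetric noise suffices provided $\ell^2\ne0,\sigma^2$. In this second case the regressor has memory one, and the squared error in $b$ grows at rate $C^2\mu$. This has the extremal order $\mu^3$ of Theorem 1.3. The use of a decaying input is taken from [5]. By (1.12) with $m=0$, it could not cause drift if the regressor were independent of the noise.

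## 2. ESCAPE TIMES FOR THE LMS ALGORITHM

As in [1], let
$$\tau=\inf\{k\ge0:\|\theta_k\|>M\}.$$
Theorem 1.3 suggests that, for $m\ge1$, the least mean escape time should be close to
$$T=\frac{M^2}{\Gamma}=\frac{M^2}{\mu^2\sigma^2}\Big(1+\frac{2-\mu}{m\mu}\Big).$$
To confirm this we must exclude earlier escapes caused by excursions of $\chi_k$. Both theorems of this section are proved in the Appendix.

### 2.1 Behaviour with finite memory

**Theorem 2.1:** Let Assumption 1 hold, and fix $m\ge1$ and $d\ge2$.

(a) For fixed $0<\mu\le1$, $\ \inf_{X\in\mathcal R_m}E\tau\sim T$ as $M\to\infty$.

(b) For fixed $M$,
$$\limsup_{\mu\to0}\ \mu^3\inf_{X\in\mathcal R_m}E\tau\le\frac{2M^2}{m\sigma^2}.$$
The limit exists and equals the right side if and only if
$$x^3P(|n_0|>x)\to0\quad\text{as }x\to\infty. \tag{2.1}$$

**Remark:** Condition (2.1) holds whenever $E|n_0|^3<\infty$. It separates the two failure mechanisms contrasted in [1]. A single sample must have size of order $M/\mu$ to cause escape, and (2.1) says that such a sample is unlikely to arrive before the drift has reached the boundary.

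**Remark:** For arbitrary causal regressors in the unit ball, the calculation (1.6) with $1$ in place of $\lambda$ gives the elementary bound $E\tau\ge M^2/(\mu^2\sigma^2)$. The factor $1+(2-\mu)/(m\mu)$ therefore measures the protection given by finite memory.

### 2.2 Behaviour with fading memory

Fix $K>0$ and $0<\rho<1$. Let $\mathcal S$ consist of the sequences with $\|X_k\|\le1$ such that, for every $m\ge0$, some $X^{(m)}\in\mathcal R_m$ satisfies
$$\sup_k\|X_k-X_k^{(m)}\|\le K\rho^m\quad\text{a.s.}$$
After scaling, and for suitable $K,\rho$, this covers every stable ARX plant with bounded noise and a bounded input independent of the noise. One takes $X_k^{(m)}=E[X_k\mid G,n_{k-m},\dots,n_{k-1}]$.

**Theorem 2.2:** Let Assumption 1 hold with bounded noise, and fix $M$ and $d\ge2$. As $\mu\to0$,
$$(1-o(1))\,T_*\le\inf_{X\in\mathcal S}E\tau\le(2+o(1))\,T_*,\qquad T_*=\frac{M^2\log(1/\rho)}{\sigma^2\mu^3\log(1/\mu)} .$$

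## 3. CONCLUSIONS

Independence of noise and regressor is essential to the BIMBOM theorem of [1], since a single remembered noise sample can destroy every moment bound. For i.i.d. noise the worst effect of memory $m$ is the drift rate $\Gamma$, which also fixes the worst mean escape time in the limits of Theorem 2.1.

The examples all lack uniform persistency of excitation, so they do not limit what can be proved under that hypothesis. We have not closed the factor of two in Theorem 2.2, nor found the worst drift rate for a prescribed linear plant.

## APPENDIX

**Proof of Theorem 1.5:** Let $x_k$ be the causal stationary solution of $x_{k+1}=ax_k+\ell+n_k$. Then $y_{k-1}-x_k=O(k^{-1/2})$, with a deterministic bound. Take $\mu$ so small that $\mu x_k^2\le1$ and $\mu\|X_k\|^2\le1$ always. Since $E[x_i^2\mid F_{i-2}]\ge\sigma^2$,
$$E\prod_{i=j+1}^k(1-\mu x_i^2)^2\le E\prod_{i=j+1}^k(1-\mu x_i^2)\le(1-\mu\sigma^2)^{k-j}. \tag{A1}$$
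For $j\ge0$ the same holds with $y_{i-1}$ in place of $x_i$. Hence for each constant $C$ the recursion
$$\phi_{k+1}=\phi_k+\mu x_k\zeta_k,\qquad \zeta_k=n_k-x_k\phi_k-C \tag{A2}$$
has a causal, stationary, ergodic solution in $L^2$. Put $q_j=E[x_k^j\phi_k]$.

*Step 1: reduction to a scalar equation.* We show that the asserted limit holds if $C=2E\zeta_k$, that is, if
$$3C=-2q_1. \tag{A3}$$
Define $\tilde\phi_k,\tilde\zeta_k$ by (A2) with $y_{k-1}$ in place of $x_k$ and $\tilde\phi_0=0$. The difference $\Delta_k=\tilde\phi_k-\phi_k$ obeys
$$\Delta_{k+1}=(1-\mu y_{k-1}^2)\Delta_k+\mu(x_k^2-y_{k-1}^2)\phi_k+\mu(y_{k-1}-x_k)(n_k-C).$$
The forcing is $O(k^{-1/2})$ in $L^2$. By (A1) and the Cauchy–Schwarz inequality, $E|\Delta_k|=O(k^{-1/2})$, and so $E|\tilde\zeta_k-\zeta_k|=O(k^{-1/2})$. Thus $\sum k^{-1}|\tilde\zeta_k-\zeta_k|<\infty$ a.s. By Kronecker's lemma and the ergodic theorem, the time averages of $\tilde\zeta_k$ tend to $C/2$.

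Put $\beta_k=\mu\sum_{j<k}u_j\tilde\zeta_j$. Summation by parts gives $\beta_k/\sqrt{\mu k}\to C$. The vector $(\tilde\phi_k,\beta_k)'$ satisfies (1.1) with $n_k$ replaced by $n_k+p_k$, where $p_k=u_k\beta_k-C\to0$. By (1.2) it differs from $\theta_k$ by $o(\sqrt k)$, as required.

*Step 2: solution of (A3) when $a=0$.* Multiply (A2) by $x_{k+1}^j=(\ell+n_k)^j$ for $j=0,1,2$, and take expectations. This gives
$$q_2=-C\ell,\qquad q_1=\ell q_0+\mu\ell\sigma^2,\qquad q_2=(\ell^2+\sigma^2)q_0+\mu\ell(2\ell\sigma^2+\kappa).$$
Eliminating the $q_j$ shows that (1.17) solves (A3).

*Step 3: solution of (A3) when $\ell=0$.* Now $Ex_k=0$, $R=Ex_k^2=\sigma^2/(1-a^2)$ and $Ex_k^3=\kappa/(1-a^3)$. The same operation with $j=0,1$ gives
$$q_2=0,\qquad (1-a)q_1=-a\mu(q_3+CR). \tag{A4}$$
The solution of (A2) is affine in $C$. By (A1), the coefficient of $C$ has $L^1$ norm at most $\sup|x_k|/\sigma^2$. So (A4) yields
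$$q_1=q_1\big|_{C=0}+C\cdot O(\mu). \tag{A5}$$

Let $C=0$. Stationarity of $E\phi_k^2$ gives $E[(2-\mu x_k^2)x_k^2\phi_k^2]=\mu\sigma^2R$. Hence, in $L^2$ norms,
$$\sigma\|\phi_k\|_2\le\|x_{k+1}\phi_k\|_2\le\|x_{k+1}\phi_{k+1}\|_2+\mu\|x_{k+1}x_k\zeta_k\|_2=O(\sqrt\mu).$$
By (A4), $q_1=O(\mu^{3/2})$. The identities for $j=2,3$ become
$$0=\sigma^2q_0+2a\mu\sigma^2R+O(\mu^{3/2}),$$
$$(1-a^3)q_3=\kappa q_0+3a\mu\kappa\Big(R+\frac{a\sigma^2}{1-a^3}\Big)+O(\mu^{3/2}).$$
Consequently
$$q_3=\frac{a(1+2a)^2\kappa\sigma^2}{(1+a)(1-a^3)^2}\,\mu+O(\mu^{3/2}).$$
By (A4) and (A5), equation (A3) has a unique solution for small $\mu$, and it satisfies (1.16). □

The proofs of Theorems 2.1 and 2.2 rest on two lemmas. Each treats three limits:

- (a) $\mu$ and $m\ge1$ are fixed, and $M\to\infty$.
- (b) $M$ and $m\ge1$ are fixed, and $\mu\to0$.
- (c) $M$ is fixed, $\mu\to0$, $1\le m=O(\log(1/\mu))$, and the noise is bounded.

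**Lemma A.1:** Fix $0<\varepsilon<1$ and put $N=\lceil T/\varepsilon\rceil$. In limits (a) and (c), and in limit (b) under (2.1), we have uniformly over $\mathcal R_m$
$$E(\tau\wedge N)\ge\Big[\frac{(1-\varepsilon)^2}{1+\varepsilon}-o(1)\Big]T .$$

**Proof:** We use the following consequence of Freedman's inequality [10, Theorem 1.6]. If a sum $Z$ of martingale differences has increments bounded by $h$ and total conditional variance at most $V$, then for $t>0$
$$P(|Z|\ge th)\le2\big(eV/(th^2)\big)^t .$$
Set
$$h=\frac{\varepsilon M}{8(m+1)\sqrt d},\qquad L=\frac h{2\mu},\qquad c=E[n_0;\,|n_0|\le L],\qquad \tilde n_j=n_j1_{\{|n_j|\le L\}}-c .$$
Then $|\mu\tilde n_j|\le h$, $E\tilde n_j=0$ and $E\tilde n_j^2\le\sigma^2$. In all three limits $L\to\infty$, so $|c|\le L^{-1}E[n_0^2;\,|n_0|>L]=o(1/L)$.

Keep the coefficients $f_j$ of Lemma 1.1. Apply the inequality, with $t=4$, to $\mu\sum f_j\tilde n_j$ over each residue class, for each coordinate vector $w$ and each $1\le k\le N$. By (1.3), $\mu|c|\sum|f_j|\le|c|\sqrt{NV}/\sigma$. Thus, outside an event of probability at most
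$$NP(|n_0|>L)+2d(m+1)N(V/h^2)^4, \tag{A6}$$
we have
$$\max_{k\le N}\|\chi_k\|\le\frac{\varepsilon M}2+\frac{|c|\sqrt{dNV}}\sigma. \tag{A7}$$

In (a), $N=O(L^2)$, $V$ is fixed, $h$ is proportional to $L$, and $L^2P(|n_0|>L)\to0$. In (b), $N=O(L^3)$, $V=O(1/L)$, $h$ is fixed, and (2.1) applies. In (c), eventually $c=0$ and $P(|n_0|>L)=0$, while the second term of (A6) is $O(m^8\mu)$. In each case (A6) and the last term of (A7) tend to zero. Hence $\max_{k\le N}\|\chi_k\|\le\varepsilon M$ with probability $1-o(1)$.

Let $\nu=\tau\wedge N$. On that event, $\tau\le N$ implies $\|\eta_\nu\|\ge(1-\varepsilon)M$. Also $P(\tau>N)\le E\nu/N\le\varepsilon E\nu/T$. Lemma 1.2 gives
$$\frac{E\nu}T\ge(1-\varepsilon)^2\Big[1-\frac{\varepsilon E\nu}T-o(1)\Big],$$
which implies the claim. □

**Lemma A.2:** Fix $\varepsilon>0$ and put $N_0=\lceil(1+\varepsilon)T\rceil$. In each of the three limits, without assuming (2.1), there are unit regressors in $\mathcal R_m$ with
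$$E(\tau-N_0)^+=o(T).$$
In (b) and (c) they stay within $O(m\mu)$ of a constant unit vector.

**Proof:** We first find regressors of the form (1.8) with
$$P(\|\theta_{N_0}\|>M)\to1. \tag{A8}$$
In (a) this follows from (1.13).

In (b) and (c), choose a bounded function $\psi$ with $E\psi(n_0)=0$ for which $\delta=E(n_0-\psi(n_0))^2$ is so small that
$$t=M\sqrt{(1+\varepsilon)(1-\delta/\sigma^2)}>M .$$
Fix $0<r_0<t-M$, and take $v_k=-\frac\mu2\sum_{i=1}^m\psi(n_{k-i})$. Then $v_k$ and $s_k$ are uniformly $O(m\mu)$. From
$$\phi_k=\mu\sum_{i\ge1}(1-\mu)^{i-1}(n_{k-i}-v_{k-i}) \tag{A9}$$
we get $E\phi_k^2\to0$. Only the terms with $i\le m$ are correlated with $v_k$, so
$$E[v_k\phi_k]=-\tfrac12m\mu^2E[n_0\psi(n_0)]+O(m^2\mu^3),\qquad Ev_k^2=\tfrac14m\mu^2E\psi(n_0)^2 .$$
Hence $\gamma=\frac12m\mu^3[\sigma^2-\delta+O(m\mu)]$, and $\gamma N_0\to t^2$.

In (A9), the terms with $i\le m$ involve only $n_{k-2m},\dots,n_{k-1}$. The remaining terms are $F_{k-m-1}$-measurable, and $E[v_k\mid F_{k-m-1}]=0$. It follows that $E[Y_k\mid F_{k-2m-1}]=EY_k$. So the $Y_k$ are uncorrelated at lags above $2m$, and $EY_k^2=O(m^2\mu^2)$.

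Comparing the sum in (1.9) with an integral gives $|E\beta_k-r_k|\le\gamma/(2r_0)$. Since $N_0=O(1/(m\mu^3))$,
$$\max_{k\le N_0}E(\beta_k-r_k)^2=O(m\cdot N_0\mu^2\cdot m^2\mu^2)+O(\gamma^2)=O(m^2\mu).$$
By (1.10),
$$\mu\sum_{k<N_0}Ep_k^2=O\big(\mu N_0(m^4\mu^4+m^4\mu^3)\big)=O(m^3\mu)\to0 .$$
By (1.11), $\|\theta_{N_0}\|$ is at least $t-r_0$ minus a term tending to zero in probability. This proves (A8).

Use these regressors on an initial block of length $N_0$. Follow it with blocks of length $N_1=\lceil4(1+\varepsilon)T\rceil$, on each of which the construction for radius $2M$ is restarted. Let $B_0$ be the event in (A8). For $i\ge1$, let $B_i$ be the event that the response over block $i$, started from zero, ends with norm above $2M$. Since $\|\Phi\|\le1$, the event $B_i$ forces escape by the end of block $i$.

Eventually $N_1\ge m$ and $P(B_i)\ge\frac12$. The events $B_0,B_2,B_4,\dots$ are then independent, so
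$$P(\tau>N_0+2iN_1)\le2^{-i}P(B_0^c).$$
Therefore $E(\tau-N_0)^+\le4N_1P(B_0^c)=o(T)$. □

**Proof of Theorem 2.1:** Letting $\varepsilon\to0$ in the two lemmas proves everything except the necessity of (2.1).

Suppose that $x^3P(|n_0|>x)$ is bounded away from zero along a sequence $x\to\infty$, and take $\mu=2M/x$. There is then a $c'>0$ such that, with probability at least $c'$, one of the first $\lfloor T/2\rfloor$ noise samples exceeds $2M/\mu$ in modulus. For unit regressors this forces $\tau\le T/2$, because $\|\theta_{k+1}\|\ge\mu|n_k|-\|\theta_k\|$. The regressors of Lemma A.2 therefore satisfy
$$E\tau=E(\tau\wedge N_0)+o(T)\le\big(1+\varepsilon-c'/2+o(1)\big)T .$$
The constant $c'$ does not depend on $\varepsilon$. Taking $\varepsilon<c'/2$ shows that the asymptotic formula fails. □

**Proof of Theorem 2.2:** Let $X\in\mathcal S$, fix $M'<M$, and take $m=\lceil2\log\mu/\log\rho\rceil$, so that $\rho^m\le\mu^2$. Let $\theta_k^{(m)}$ be the error generated by $X^{(m)}$, and $\tau'$ its escape time from radius $M'$. Let $N$ be as in Lemma A.1 for that radius. For $k<\tau'$, subtracting the two recursions gives
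$$\|\theta_{k+1}-\theta_{k+1}^{(m)}\|\le\|\theta_k-\theta_k^{(m)}\|+K\mu^3(2M+|n_k|).$$
The total discrepancy before time $\tau'\wedge N$ is $O(N\mu^3)=O(1/m)$. Hence $\tau\ge\tau'\wedge N$ for small $\mu$. The value of $T$ for radius $M'$ is asymptotic to $(M'/M)^2T_*$. Lemma A.1, followed by $\varepsilon\to0$ and $M'\to M$, gives the lower bound.

For the upper bound, apply Lemma A.2 with $m=\lfloor(1-\varepsilon)\log\mu/\log\rho\rfloor$. Its regressors lie within $O(m\mu)=o(\rho^m)$ of a constant unit vector. They belong to $\mathcal S$ for small $\mu$, since we may take $X^{(j)}$ to be that vector for $j<m$, and $X$ itself for $j\ge m$. Their mean escape time is at most $[2(1+\varepsilon)/(1-\varepsilon)+o(1)]T_*$. Let $\varepsilon\to0$. □
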